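# Monotonicity of the Optimal Power–Delay Tradeoff in the Memory of a Gauss–Markov Rayleigh Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the temporal correlation of a fading channel affects the least power needed to meet a constraint on average delay. Correlation prolongs fades, but it also lets the scheduler forecast them. We prove that on the Gauss–Markov Rayleigh channel the forecast never outweighs the loss: at every delay, the minimum power is a nondecreasing function of the correlation coefficient $r$. It exceeds its value under independent fading by a factor of at most $1/(1-r)$. The scheduler knows the current gain, the buffer is infinite and initially empty, the power–rate function is convex, and the arrivals are bounded, stationary and independent of the channel. The monotonicity also holds over finite horizons, and for the corresponding Nakagami ($m\ge1$) and log-normal channels. It can fail for general reversible, stochastically monotone channels. The proof does not need the optimal rate to be monotone in the gain. It rests on a lattice inequality and a coupling for suprema of the backlog over random windows of channel gains.

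**Index Terms**

Correlated fading, transmission scheduling, power–delay tradeoff, stochastic comparison, Markov decision processes.

## I. INTRODUCTION AND RELATED WORK

A transmitter with a buffer can save energy by spreading its transmissions over time and by waiting for good channel states. The resulting tradeoff between power and delay was analyzed by Berry and Gallager [2]. Agarwal, Borkar and Karandikar [1], following [2], [3], studied the structure of the optimal scheduler under Markov arrivals and fading. They observed that memory in the channel makes the scheduler anticipate: it may send more in a bad state because it expects worse to follow. Later structural results for Markov inputs include [4], [5], [6].

These results describe the optimal policy for a given channel. Here we compare channels. With the distribution of the gain held fixed, does memory make the link better or worse? A slowly varying channel offers fewer independent opportunities within the allowed delay, but it is more predictable. The answer decides whether the slowest fading is the worst case for design. It also decides whether optimal costs computed under independent fading, such as those in [7], are lower bounds for correlated channels.

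For queues without control, such questions go back to Ross [8]. Rolski [9] proved that a constant arrival intensity is best. Bäuerle and Rolski [10] proved that faster modulation is better when the modulating chain and its reversal are stochastically monotone. See [11] for a survey, [12] for recent counterexamples in general environments, and [13], [14] for wireless queues. In these works the service rule is fixed, so predictability has no value.

Less is known under optimal control. Rinott and Samuel-Cahn [15] showed that a form of negative dependence raises optimal stopping values relative to independence. Müller and Rüschendorf [16] determined the extremal dependence structures for stopping. Müller [17] compares Markov decision processes whose kernels are ordered at each state, and obtains a pointwise ordering of value functions. That cannot be expected here, because a transmitter with a good current gain would like the channel to stay where it is.

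We prove that for Gauss–Markov Rayleigh fading, with exact causal channel knowledge and bounded traffic independent of the channel, *the entire optimal power–delay curve is monotone in the correlation coefficient*. The proof also covers diversity combining, Nakagami fading with $m\ge1$, and log-normal shadowing. We know of no earlier comparison of this kind for an optimally scheduled fading link.

Two facts obstruct the usual stochastic ordering arguments. Stochastic monotonicity of the channel does not suffice (Theorem 3). Also, the anticipation described in [1] does occur in Rayleigh fading (Note 2), so the backlog need not be a monotone function of past gains. The proof has three ingredients:

1) The derivative of the cost with respect to the correlation is written as the difference of two quantities that satisfy parallel backward recursions.

2) The two are compared along arbitrary *profiles*, which assign a backlog to each gain. On one side the profile is replaced by its supremum over a window of exponential length. A lattice argument carries the comparison through the scheduler's decision.

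3) A coupling carries it through the channel transition. The coupling preserves the law of the window exactly.

Section II gives the model and Section III the results. Sections IV and V treat the finite horizon problem, and Section VI the average cost problem. Section VII concludes.

## II. MODEL, PROBLEM FORMULATION AND APPROACH

### A. System Model

The traffic is driven by a Markov chain $s_1,s_2,\dots$ on a standard Borel space, with kernel $p(s,ds')$, independent of the channel. In slot $n$ an amount $w_n=w(s_n)\in[0,w_{max}]$ of fluid arrives, where $w_{max}<\infty$. The queue evolves as

$$x_n=z_{n-1}+w_n,\qquad z_n=x_n-y_n,\qquad 0\le y_n\le x_n\wedge y_{max},\qquad z_0=0 .$$

Here $y_n$ is the amount transmitted, $z_n$ is the amount left over, and $y_{max}\in(0,\infty]$. The energy spent is $\mu_nF(y_n,s_n)$, where $\mu_n>0$ is the channel attenuation. The Borel function $F\ge0$ is finite and convex in $y\ge0$, with $F(0,s)=0$. A policy chooses $y_n$ from the traffic and channel states up to and including slot $n$, possibly with randomization.

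Write $\Gamma_a$ for a gamma variable with shape $a$ and unit scale. In both channel models below, $r\in[0,1)$. Both are stationary, and the law of $\mu_n$ does not depend on $r$.

*Definition 1—Gamma Channel:* Fix $m,\gamma>0$. Let $h_1\sim\Gamma_m$. Given $h_n=h$, let $h_{n+1}\sim(1-r)\Gamma_{m+N}$, where $N$ is Poisson with mean $rh/(1-r)$. Set $\mu_n=h_n^{-\gamma}$.

For integer $m$, this is the law of $h_n=\|\mathbf c_n\|^2$, where

$$\mathbf c_{n+1}=\sqrt r\,\mathbf c_n+\sqrt{1-r}\,\mathbf e_{n+1}$$

and $\mathbf c_1,\mathbf e_2,\dots$ are independent standard complex Gaussian vectors in $\mathbb C^m$. Thus **$m=\gamma=1$ is Gauss–Markov Rayleigh fading**. The case $\gamma=1$ is Nakagami-$m$ fading, or maximal ratio combining of $m$ antennas. The correlation coefficient of $h_n$ and $h_{n+1}$ is $r$.

*Definition 2—Log-normal Channel [21]:* Fix $\sigma>0$. Set $\mu_n=e^{-\sigma X_n}$, where $X_n$ is a stationary standard Gaussian first order autoregression with coefficient $r$.

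### B. Problem Formulation

Let $H(z,s)\in[0,\infty]$ be a Borel holding cost, convex and lower semicontinuous in $z$, with $H(0,s)=0$. Call $H$ *regular* if it is Lipschitz in $z$, uniformly in $s$.

*Definition 3—Finite Horizon Cost:*

$$J_M(r)=\inf E\Big[\sum_{n=1}^M\big(\mu_nF(y_n,s_n)+H(z_n,s_n)\big)\Big],$$

where the infimum is over all policies.

*Definition 4—Power–Delay Tradeoff:* The average power and delay of a policy are

$$P=\limsup_{M\to\infty}\frac1M E\sum_{n=1}^M\mu_nF(y_n,s_n),\qquad D=\limsup_{M\to\infty}\frac1M E\sum_{n=1}^M z_n .$$

Let $\mathcal A_r$ be the closure of the set of points of $\mathbb R^2$ that dominate the pair $(P,D)$ of some policy. Put $P_r(D)=\inf\{P:(P,D)\in\mathcal A_r\}$, with $\inf\emptyset=\infty$.

As in [1], mean backlog stands for delay. Using $x_n$ in place of $z_n$ only adds the mean arrival rate to $D$.

*Note 1:* The state $s_n$ may contain the whole past of the traffic, so every bounded stationary arrival process is covered. It may include independent shadowing that multiplies $F$. Over a finite horizon it may also include the time. This allows discounting, terminal penalties and, through $H=\infty$, hard deadlines.

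### C. Mathematical Preliminaries

Let $\mathcal L=\{(x,z):z\ge0,\ 0\le x-z\le y_{max}\}$. Write $\vee,\wedge$ for the componentwise maximum and minimum. The first lemma is standard in lattice programming [18].

*Lemma 1:* $\mathcal L$ is closed under $\vee$ and $\wedge$. For each $s$, the function $c(x,z)=F(x-z,s)$ is submodular on $\mathcal L$:

$$c(\mathbf p\vee\mathbf p')+c(\mathbf p\wedge\mathbf p')\le c(\mathbf p)+c(\mathbf p').$$

*Proof:* It suffices to take $x\ge x'$ and $z\le z'$. Then $x-z'$ and $x'-z$ lie between $x'-z'$ and $x-z$, and the two pairs have the same sum. Now use the convexity of $F$. ∎

For the gamma channel put $\xi=1-r$ and $g_n=h_n/\xi$. The chain $g_n$ has the kernel $K=K_r$ given by

$$K_rf(g)=\sum_{k\ge0}e^{-rg}\frac{(rg)^k}{k!}\,Ef(\Gamma_{m+k}).\tag{1}$$

Its stationary law is $\xi^m\pi/\Gamma(m)$, where $\pi(dg)=g^{m-1}e^{-\xi g}dg$. Define

$$\mathcal Tf=\gamma f+g\,\partial_gf=g^{1-\gamma}\partial_g(g^\gamma f).$$

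*Lemma 2:* Let $0<r<1$, let $f$ be bounded and Borel, and let $u=Kf$.

i) $u$ is smooth, $|u'|\le2\|f\|_\infty$, $|u''|\le4\|f\|_\infty$, and $\partial_rK_rf=gu'/r$. If $f$ is nonincreasing, so is $u$.

ii) The measure $\pi(dg)K(g,dg')$ is symmetric.

iii) If $f$ is locally Lipschitz on $(0,\infty)$ and $|gf'(g)|\le C(1+g)$ a.e., then

$$\mathcal Tu=K\mathcal Tf-r^{-1}g^{1-m}(g^mu')'.$$

*Proof:* See Appendix A. ∎

## III. SUMMARY OF MAIN RESULTS AND PROOF OUTLINE

### A. Gamma and Log-normal Fading

**Theorem 1:** Consider a gamma channel with $\gamma\le m$, or a log-normal channel. For every horizon $M$, and all traffic and costs as in Section II, $J_M(r)$ is nondecreasing in $r\in[0,1)$.

**Theorem 2:** Suppose in addition that $s_n$ is stationary. Let $0\le r_1<r_2<1$. Then, for every $D$,

$$P_{r_1}(D)\le P_{r_2}(D).\tag{2}$$

For the gamma channel we also have

$$P_{r_2}(D)\le\Big(\frac{1-r_1}{1-r_2}\Big)^{\gamma}P_{r_1}(D).\tag{3}$$

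In particular, for Rayleigh fading and for Nakagami fading with $m\ge1$,

$$P_0(D)\le P_r(D)\le P_0(D)/(1-r).$$

The substance is in Theorem 1 and (2); inequality (3) is elementary. The proof proceeds as follows.

1) Bound the left derivative of $J_M$ from below by an integral of a difference $\eta_1-U_1$ (Section IV).

2) Show that this integral is nonnegative, by proving a stronger inequality that can be propagated backward in time (Section V).

3) Identify the optimal Lagrangian average cost with $\lim J_M/M$, and use convex duality (Section VI).

*Note 2:* The optimal rate in Theorem 1 need not increase with the gain. Take Rayleigh fading with $r>0$, two slots, and one unit arriving in the first. In slot 1 let $F(y)=cy$ with $c>1/r$, and $H=0$. In slot 2 let $F(y)=y$ and $H(z)=Lz$. Sending at once is strictly better exactly when

$$h\,E[\min(1/h_2,L)\mid h_1=h]>c .$$

This holds at $h=1$ for large $L$, since $E[1/h_2\mid h_1=1]=\infty$. For fixed $L$ the left side tends to $1/r$ as $h\to\infty$, because $h_2/h\to r$ with exponentially small lower tail. So the unit is sent at a moderate gain and withheld at very good ones.

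### B. General Stochastically Monotone Inputs

The assumption on Markov inputs used in [1] is first order stochastic dominance (FSD): the transition law increases stochastically with the current state. This is not enough for (2), even with reversibility.

**Theorem 3:** There is a reversible FSD chain on three states with the following properties.

i) In a system with constant arrivals and linear $F$, using the chain as the channel requires strictly less power at $D=1/4$ than using the i.i.d. channel with the same marginal law.

ii) In a system with a constant channel and convex $F$, the same holds when the chain is used as the arrival process.

*Proof:* See Appendix D. ∎

## IV. FINITE HORIZON PROBLEM: DEPENDENCE ON THE CORRELATION

Fix a gamma channel, $r\in(0,1)$, a horizon $M$ and a regular $H$. After multiplication by $\xi^\gamma$, the cost of a slot is $g^{-\gamma}F(y,s)+\xi^\gamma H(z,s)$. Put

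$$\mathcal Kf(z,s,g)=\iint p(s,ds')\,K(g,dg')\,f(z+w(s'),s',g').$$

The dynamic programming equations [22] are $V_{M+1}=0$ and

$$W_n=\xi^\gamma H+\mathcal KV_{n+1},\qquad V_n(x,s,g)=\min_{0\le y\le x\wedge y_{max}}\big[g^{-\gamma}F(y,s)+W_n(x-y,s,g)\big].\tag{4}$$

They give

$$J_M(r)=\frac{\xi^{m-\gamma}}{\Gamma(m)}\,E\int V_1(w_1,s_1,g)\,\pi(dg).\tag{5}$$

Let $Y_n(x,s,g)$ be the smallest minimizer in (4). Put $Z_n=x-Y_n$ and $q_n=-\partial_gW_n$.

*Lemma 3:*

i) $V_n$ and $W_n$ are continuous, convex and nondecreasing in their first argument $x$, and $0\le V_n\le W_n\le C(1+x)$.

ii) $Y_n$ and $Z_n$ are nondecreasing in $x$, and hence 1-Lipschitz in $x$.

iii) For each $(x,s)$, $V_n$ is locally Lipschitz in $g$, and for a.e. $g$,

$$\mathcal TV_n(x,s,g)=(\mathcal TW_n)(Z_n(x,s,g),s,g).$$

iv) $q_n$ is nondecreasing in its first argument.

*Proof:* See Appendix B. Parts i) and ii) are of the kind proved in [1], [3], and hold for any Markov channel. ∎

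A hat will denote a function of the state after the decision. The same letter without a hat denotes its composition with the optimal decision:

$$\eta_n(x,s,g)=\hat\eta_n(Z_n(x,s,g),s,g),\qquad U_n(x,s,g)=\hat U_n(Z_n(x,s,g),s,g).$$

Let $\hat\eta_n=\mathcal TW_n$ and $\eta_{M+1}=0$. Then $\eta_n=\mathcal TV_n$ for a.e. $g$, by Lemma 3 iii). Lemma 2 iii) gives

$$\hat\eta_n=\gamma\xi^\gamma H+\frac1r\,g^{1-m}\partial_g(g^mq_n)+\mathcal K\eta_{n+1}.\tag{6}$$

Define $\hat U_n$ by $U_{M+1}=0$ and

$$\hat U_n=\gamma\xi^\gamma H+\frac1r\,\xi g\,q_n+\mathcal KU_{n+1}.\tag{7}$$

By Lemma 2 i) and Lemma 3, every term in (6) and (7) is bounded by $C(1+z)(1+g)$. By bounded convergence in (1) and its derivatives, $q_n$ and $\partial_gq_n$ are continuous in the first argument. Hence so are $\hat\eta_n$ and $\eta_n$. Lemma 3 ii), iv) and induction show that *$U_n$ is nondecreasing in $x$*.

*Lemma 4:*

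$$\liminf_{t\uparrow r}\frac{J_M(r)-J_M(t)}{r-t}\ \ge\ \frac{\xi^{m-\gamma-1}}{\Gamma(m)}\,E\int(\eta_1-U_1)(w_1,s_1,g)\,\pi(dg).\tag{8}$$

*Proof:* On the channel with correlation $t$, use the rules $Y_n$ computed for $r$, with $g_n=h_n/(1-t)$. The cost to go of this policy, multiplied by $(1-t)^\gamma$, satisfies

$$V^t_n(x,s,g)=g^{-\gamma}F(Y_n,s)+\big[(1-t)^\gamma H+\mathcal K_tV^t_{n+1}\big](Z_n,s,g).$$

Here $\mathcal K_t$ is formed from $K_t$, and $V^r_n=V_n$. The first term does not depend on $t$ and is at most $V_n$. Induction using (1) shows that $V_n^t\le C(1+x)$. It also shows that $V_n^t$ is differentiable in $t$ near $r$, with derivative bounded by $C(1+x)(1+g)$. Differentiating with Lemma 2 i) and comparing with (7) gives

$$-\xi\,\partial_tV^t_n\big|_{t=r}=U_n .$$

The total cost of the policy is

$$\tilde J(t)=\frac{(1-t)^{m-\gamma}}{\Gamma(m)}\,E\int_0^\infty V_1^t(w_1,s_1,g)\,g^{m-1}e^{-(1-t)g}\,dg .$$

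Therefore

$$\tilde J'(r)=\frac{\xi^{m-\gamma-1}}{\Gamma(m)}\,E\int\big[(\gamma-m+\xi g)V_1-U_1\big]\,d\pi .$$

Integration by parts gives $\int(\xi g-m)V_1\,d\pi=\int g\,\partial_gV_1\,d\pi$. So $\tilde J'(r)$ equals the right side of (8). Finally, $J_M(t)\le\tilde J(t)$, with equality at $t=r$. ∎

## V. FINITE HORIZON PROBLEM: THE COMPARISON INEQUALITY

We keep the setting of Section IV and assume $\gamma\le m$. We must show that the integral in (8) is nonnegative. In that integral the backlog does not depend on $g$. After one decision it does, and possibly not monotonically. The induction hypothesis must therefore allow arbitrary dependence.

*Definition 5—Profile:* A profile is a bounded Borel function $x:(0,\infty)\to[0,\infty)$. Write $x[a,b]=\sup_{a\le g\le b}x(g)$.

This supremum is Borel in $(a,b)$, since the supremum over the open interval is lower semicontinuous. Let $\tau$ be exponential with rate $\xi$. For a function $f(x,g)$ and a profile $x$, define

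$$I(f,x)=\int f(x(g),g)\,\pi(dg),\qquad I^*(f,x)=\int Ef\big(x[g,g+\tau],g\big)\,\pi(dg).$$

Substituting $b=g+\tau$ gives

$$I^*(f,x)=\int_0^\infty\xi e^{-\xi b}\int_0^bf\big(x[g,b],g\big)\,g^{m-1}\,dg\,db.\tag{9}$$

We suppress the traffic state when it is fixed.

**Theorem 4:** For every $n$, every traffic state and every profile $x$,

$$I(U_n,x)\le I^*(\eta_n,x).$$

We need three lemmas. The first two use the following approximation. Fix $b$. For a finite set $A\subset(0,b]$ containing $b$, put

$$x_A(g)=\max\{x(t):t\in A,\ t\ge g\},\qquad 0<g\le b.$$

Given two profiles $x$ and $z$, there are finite sets $A_j$ such that

$$x_{A_j}(g)\to x[g,b]\quad\text{and}\quad z_{A_j}(g)\to z[g,b]\qquad\text{for a.e. }g\in(0,b).\tag{10}$$

Indeed, take a countable set containing $b$ and, for each rational $a\in(0,b)$, maximizing sequences for $x$ and $z$ on $[a,b]$. Exhaust it by increasing finite sets. Then (10) holds at all common continuity points of the monotone functions $x[\cdot,b]$ and $z[\cdot,b]$.

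*Lemma 5 (the decision):* Let $x$ be a profile and $z(g)=Z_n(x(g),g)$. Then

$$I^*(\hat\eta_n,z)\le I^*(\eta_n,x).$$

*Proof:* For $\mathbf p=(u,v)\in\mathcal L$, define

$$R(\mathbf p,g)=F(u-v)+g^\gamma W_n(v,g)-g^\gamma V_n(u,g),\qquad d(\mathbf p,g)=\eta_n(u,g)-\hat\eta_n(v,g).$$

Thus $R$ is the scaled loss from leaving $v$ when the backlog is $u$. It is nonnegative, and it vanishes at $\mathbf p(g):=(x(g),z(g))$. It is submodular in $\mathbf p$ by Lemma 1. Hence, for every $\mathbf p\in\mathcal L$,

$$R(\mathbf p\vee\mathbf p(g),g)\le R(\mathbf p,g)+R(\mathbf p(g),g)-R(\mathbf p\wedge\mathbf p(g),g)\le R(\mathbf p,g).\tag{11}$$

By Lemma 3 iii), for $0<t'\le t$,

$$R(\mathbf p,t')=R(\mathbf p,t)+\int_{t'}^{t}g^{\gamma-1}d(\mathbf p,g)\,dg.\tag{12}$$

Fix $0<a<b$ and a finite set $A\ni b$. Let $b=t_1>\dots>t_k$ be the points of $A\cap[a,b]$, and put $t_{k+1}=a$. Let $\mathbf p_i=\mathbf p(t_1)\vee\dots\vee\mathbf p(t_i)$. Then $\mathbf p_i\in\mathcal L$, and $(x_A(g),z_A(g))=\mathbf p_i$ on $(t_{i+1},t_i]$.

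Start from $R(\mathbf p_1,t_1)=0$ and move down from $b$ to $a$. Apply (12) on each interval and (11) at each of $t_2,\dots,t_k$. This gives

$$0\le R(\mathbf p_k,a)\le\int_a^bg^{\gamma-1}\,d\big((x_A(g),z_A(g)),g\big)\,dg .$$

The function $d$ is continuous in $\mathbf p$ and bounded on the range in question. By (10),

$$\int_a^bg^{\gamma-1}\big[\eta_n(x[g,b],g)-\hat\eta_n(z[g,b],g)\big]\,dg\ge0 .$$

If $m=\gamma$, let $a\downarrow0$. If $m>\gamma$, integrate against $(m-\gamma)a^{m-\gamma-1}da$ over $(0,b)$. In both cases,

$$\int_0^bg^{m-1}\big[\eta_n(x[g,b],g)-\hat\eta_n(z[g,b],g)\big]\,dg\ge0 .$$

The lemma follows from (9). ∎

This is the only step that uses $\gamma\le m$.

*Lemma 6 (the middle terms):* For every profile $z$,

$$I(\xi g\,q_n,z)\le I^*\big(g^{1-m}\partial_g(g^mq_n),z\big).$$

*Proof:* Let $\Phi(v,g)=g^mq_n(v,g)$. It is nondecreasing in $v$, and $\Phi(v,0+)=0$. Fix $b$ and a finite set $A\ni b$. The step function $z_A$ is nonincreasing, so

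$$\int_0^b(\partial_g\Phi)(z_A(g),g)\,dg=\Phi(z(b),b)+\sum_{t\in A,\ t<b}\big[\Phi(z_A(t),t)-\Phi(z_A(t+),t)\big]\ge\Phi(z(b),b).$$

The integrand is bounded by $Cg^{m-1}$ on $(0,b]$. By (10) and dominated convergence,

$$\int_0^b(\partial_g\Phi)(z[g,b],g)\,dg\ge b^mq_n(z(b),b).$$

Multiply by $\xi e^{-\xi b}$, integrate over $b$, and use (9). ∎

*Lemma 7 (the channel transition):* For every profile $z$ there is a random profile $\tilde z\le\sup z$ with the following property. Let $f$ be Borel with $|f(v,g)|\le C(1+v)(1+g)$, and let $K$ act on its second argument. Then

$$I^*(Kf,z)=E\,I^*(f,\tilde z).\tag{13}$$

If $f$ is nondecreasing in $v$, then also

$$I(Kf,z)\le E\,I(f,\tilde z).\tag{14}$$

*Proof:* Let $\alpha_0\sim\Gamma_m$, and let the increments $\alpha_{k+1}-\alpha_k$ be exponential with rate 1. Let $N(\cdot)$ be a Poisson process with rate $r$. Take all of these independent of each other and of $\tau$. By (1), $\alpha_{N(g)}$ has law $K(g,\cdot)$. This realization of $K$ as a random increasing map is a form of the additivity of squared Bessel processes [19]. Define

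$$\tilde z(g)=z[\alpha_{N(g)},\alpha_{N(g)+1}].$$

We have $\tilde z(g)\ge z(\alpha_{N(g)})$. By the symmetry in Lemma 2 ii),

$$I(Kf,z)=\int\pi(dg)\int K(g,dg')\,f(z(g'),g)=\int Ef\big(z(\alpha_{N(g)}),g\big)\,\pi(dg).$$

This proves (14).

Now fix $g$ and let $G=N(g+\tau)-N(g)$. It is independent of $N(g)$ and of the $\alpha_k$. Since $r+\xi=1$,

$$\Pr(G=j)=\int_0^\infty\xi e^{-\xi t}e^{-rt}\frac{(rt)^j}{j!}\,dt=\xi r^j,\qquad j\ge0 .$$

The process $N$ has unit jumps, and the intervals $[\alpha_k,\alpha_{k+1}]$ are adjacent. Therefore

$$\tilde z[g,g+\tau]=z[\alpha_{N(g)},\alpha_{N(g)+G+1}].$$

The length of the interval on the right is a sum of $G+1$ unit exponentials. It is thus exponential with rate $\xi$, and independent of $\alpha_{N(g)}$. Consequently

$$E\,I^*(f,\tilde z)=\int\pi(dg)\int K(g,dg')\,Ef\big(z[g',g'+\tau],g\big).$$

By symmetry again, the right side is $I^*(Kf,z)$. ∎

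*Proof of Theorem 4:* Both sides vanish for $n=M+1$. Assume the claim for $n+1$. Fix $s$ and a profile $x$, and let $z(g)=Z_n(x(g),s,g)$. We compare (7) with (6) term by term.

For the first terms, $I(H,z)\le I^*(H,z)$, because $H$ is nondecreasing. The second terms are compared in Lemma 6.

For the third terms, fix the next traffic state $s'$. Put

$$f_U(v,g)=U_{n+1}(v+w(s'),s',g),\qquad f_\eta(v,g)=\eta_{n+1}(v+w(s'),s',g).$$

The function $f_U$ is nondecreasing in $v$. Apply (14), then the induction hypothesis to each realization of the profile $\tilde z+w(s')$, and then (13):

$$I(Kf_U,z)\le E\,I(f_U,\tilde z)\le E\,I^*(f_\eta,\tilde z)=I^*(Kf_\eta,z).$$

Integrating against $p(s,ds')$ gives $I(\mathcal KU_{n+1},z)\le I^*(\mathcal K\eta_{n+1},z)$.

Adding the three comparisons and applying Lemma 5,

$$I(U_n,x)=I(\hat U_n,z)\le I^*(\hat\eta_n,z)\le I^*(\eta_n,x).\qquad∎$$

It remains to take some limits.

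*Lemma 8:*

i) For a gamma channel and regular $H$, $J_M$ is continuous on $[0,1)$.

ii) For regular $H$, $J_M(r)$ for the log-normal channel is the limit, as the integer $m\to\infty$, of $J_M(r)$ for the gamma channel with $\gamma=\sigma\sqrt m$ and energy function $m^\gamma F$.

iii) For either channel and any $H$, there are regular $H^L$, not depending on $r$, whose optimal costs increase to $J_M(r)$.

*Proof:* See Appendix C. ∎

*Proof of Theorem 1:* First take a gamma channel and a regular $H$. For a constant profile, $I^*=I$. Theorem 4 with $x\equiv w_1$ therefore shows that the right side of (8) is nonnegative for every $r\in(0,1)$. A continuous function whose lower left Dini derivative is everywhere nonnegative is nondecreasing. So Lemma 8 i) gives the claim.

Since $\sigma\sqrt m\le m$ for large $m$, Lemma 8 ii) extends it to the log-normal channel. Lemma 8 iii) removes the regularity of $H$. ∎

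## VI. AVERAGE COST PROBLEM

Let $s_n$ be stationary, and take $H(z,s)=\lambda z$ with $\lambda>0$. The average cost analysis in [1] uses a bound on $\mu_n$, whereas $E\mu_n=\infty$ in Rayleigh fading. We need only the optimal value, for which the monotone construction of Loynes [20] suffices.

*Lemma 9:* For either channel,

$$\min(P+\lambda D)=\lim_{M\to\infty}J_M(r)/M\quad\text{in }[0,\infty],$$

where the minimum is over all policies.

*Proof:* Every policy satisfies $P+\lambda D\ge\limsup J_M/M$. We construct one with $P+\lambda D\le\liminf J_M/M$.

Let $V^k,W^k,Y^k$ be the value functions and the smallest minimizer when $k$ slots remain, with $V^0=0$. We claim that $V^{k+1}-V^k$ is nondecreasing in $x$. This is clear for $k=0$. If it holds for $k-1$, then $W^{k+1}-W^k$ is nondecreasing. Take $x<x'$. Let $z$ be the optimal leftover for $V^k(x)$, and $z'$ that for $V^{k+1}(x')$. Then

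$$V^{k+1}(x)+V^k(x')\le V^{k+1}(x')+V^k(x).$$

If $z'\ge z$, this follows by using the leftovers $z$ and $z'$, in that order, on the left. If $z'<z$, use $z'$ and $z$ and apply Lemma 1. This proves the claim.

Since $W^{k+1}-W^k$ is nondecreasing, $Y^{k+1}\ge Y^k$. Let $Y^\infty=\lim Y^k$. By Lemma 3 ii), $Y^\infty$ and $x-Y^\infty$ are nondecreasing in $x$. Let $x_n^*,z_n^*$ be the queue under the stationary policy $Y^\infty$. For $k\le\infty$ put

$$a_{n,k}=\lambda Ez_n^*+E\big[\mu_nF\big(Y^k(x_n^*,s_n,\mu_n),s_n\big)\big].$$

Starting the empty system one slot later can only lower its queue. By stationarity, both terms of $a_{n,k}$ are therefore nondecreasing in $n$. In particular, the policy $Y^\infty$ has $P+\lambda D=\sup_na_{n,\infty}$.

Under the optimal policy for horizon $M$, induction on $n$ gives $x_n\ge x_n^*$ and $z_n\ge z_n^*$. So its expected cost in slot $n\le M-k$ is at least $a_{n,k}$. Hence $\liminf J_M/M\ge\sup_na_{n,k}$ for each finite $k$. Let $k\to\infty$ and use monotone convergence. ∎

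*Proof of Theorem 2:* A convex combination of the transmission sequences of two policies is again a policy. Since $F$ is convex, $\mathcal A_r$ is convex. It is also closed, contained in $[0,\infty)^2$, and closed under increasing either coordinate. By the separation theorem and Lemma 9,

$$\mathcal A_r=\Big\{(P,D):P+\lambda D\ge\lim_MJ_M(r)/M\ \text{ for all }\lambda>0\Big\},\tag{15}$$

where $J_M$ is computed with $H=\lambda z$. Theorem 1 now gives $\mathcal A_{r_2}\subset\mathcal A_{r_1}$, which is (2).

For (3), replace $F$ by $(1-r)^\gamma F$. The cost of a slot becomes $g^{-\gamma}F(y,s)+\lambda z$. This does not involve $r$ and is nonincreasing in $g$. The law $K_r(g,\cdot)$ increases stochastically in both $g$ and $r$. By backward induction, the value functions are nonincreasing in both. The initial law, that of $\Gamma_m/(1-r)$, also increases stochastically in $r$. So the modified finite horizon cost is nonincreasing in $r$. By (15) for the modified problem, so is $(1-r)^\gamma P_r(D)$. ∎

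## VII. CONCLUSIONS

We have compared optimally scheduled links that differ only in the speed of their fading. With exact causal channel knowledge and bounded stationary traffic independent of the channel, more correlation never lowers the power needed at a given delay. This holds for the Gauss–Markov Rayleigh channel and its Nakagami ($m\ge1$) and log-normal counterparts. It can fail for general FSD channels, where a forecast may be worth more than the diversity that is lost.

We have not determined when the inequality is strict. The range $m<\gamma$, which includes Nakagami fading with $m<1$, is not covered, and neither is Rician fading.

## APPENDIX

### A. Proof of Lemma 2

Put $f_k=Ef(\Gamma_{m+k})$ and $\Delta f_k=f_{k+1}-f_k$. Let $N$ be Poisson with mean $rg$. Differentiating (1) gives

$$u'=rE\Delta f_N,\qquad u''=r^2E\Delta^2f_N,\qquad\partial_rK_rf=gE\Delta f_N .$$

If $f$ is nonincreasing, then $\Delta f_k\le0$. This proves i).

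For ii), since $\xi+r=1$, the density of $\pi(dg)K(g,dg')$ is

$$\sum_{k\ge0}\frac{r^k(gg')^{m+k-1}e^{-g-g'}}{k!\,\Gamma(m+k)} .$$

For iii), integration by parts gives $E[\Gamma_{m+k}f'(\Gamma_{m+k})]=(m+k)\Delta f_k$. Also,

$$E[N\Delta f_N]=rg\,E\Delta f_{N+1}=rg\,(E\Delta f_N+E\Delta^2f_N).$$

Hence $K(gf')=gu'+(mu'+gu'')/r$, which is the claim. ∎

### B. Proof of Lemma 3

i) Convexity is preserved by integration and by the minimization in (4). For monotonicity, let $x<x'$. If $y'$ is feasible at $x'$, then $y'\wedge x$ is feasible at $x$, with no more energy and no more leftover. The choice $y=0$ gives $V_n\le W_n$, and the linear bound follows by induction. A finite, convex, nondecreasing function on $[0,\infty)$ is continuous.

ii) Let $x<x'$, with optimal decisions $(y,z)$ and $(y',z')$. Suppose $z'<z$. By Lemma 1, exchanging the leftovers is feasible and does not raise the sum of the two costs. Then $z$ is optimal at $x'$, contradicting the minimality of $y'$. Suppose $y'<y$. By convexity of $W_n$, exchanging the transmissions does not raise the sum. Then $y'$ is optimal at $x$, contradicting the minimality of $y$.

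iii) The function $g^\gamma V_n$ is the minimum over $y$ of the smooth functions $F(y,s)+g^\gamma W_n(x-y,s,g)$. By Lemma 2 i), these are locally Lipschitz in $g$, uniformly in $y$. So the minimum is locally Lipschitz. Wherever it is differentiable, its derivative equals that of any member of the family that attains it.

iv) We have $q_M=0$. Suppose $q_n$ is nondecreasing in its first argument. By iii),

$$-\partial_gV_n=\gamma g^{-\gamma-1}F(Y_n,s)+q_n(Z_n,s,g)\quad\text{for a.e. }g .$$

By ii), the right side is nondecreasing in $x$. Thus, for $x<x'$, the difference $V_n(x',s,\cdot)-V_n(x,s,\cdot)$ is nonincreasing. By Lemma 2 i) the same holds for $W_{n-1}$, which is the claim for $q_{n-1}$. ∎

### C. Proof of Lemma 8

Use $\mu$ as the channel state, without rescaling. Consider Markov channels with kernels $Q_j$ and $Q$ on $(0,\infty)$. Suppose that the initial laws converge weakly, and that $Q_j(\nu_j,\cdot)\to Q(\nu,\cdot)$ weakly whenever $\nu_j\to\nu>0$. For regular $H$, the value functions are bounded by $C(1+x)$, uniformly in the channel. Backward induction shows that

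$$V_n^{(j)}(x_j,s,\nu_j)\to V_n(x,s,\nu)\quad\text{whenever }(x_j,\nu_j)\to(x,\nu).$$

The integration step uses Skorokhod's representation and bounded convergence. The minimization step uses the continuity of $F$ in $y$ and of the compact interval $[0,x\wedge y_{max}]$ in $x$. One more integration shows that the optimal costs converge.

i) These hypotheses hold for gamma channels with $r_j\to r\in[0,1)$, directly from Definition 1.

ii) The factor $m^\gamma$ changes the attenuation to $(h/m)^{-\gamma}=e^{-\sigma X}$, where $X=\sqrt m\log(h/m)$. Let $X$ range over a bounded set. Given $h$, the next gain is a sum of $m$ i.i.d. variables with uniformly bounded third moments. Each is distributed as one step from $h/m$ of the chain with shape parameter 1. The mean and variance of the sum are

$$(1-r)m+rh=m+r\sqrt m\,X+O(1),\qquad(1-r)^2m+2r(1-r)h=(1-r^2)m+O(\sqrt m).$$

By Lyapunov's central limit theorem, the next value of $X$ is asymptotically normal with mean $rX$ and variance $1-r^2$. Likewise, the initial value is asymptotically standard normal. So the hypotheses above hold.

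iii) Let

$$H^L(z,s)=\inf_{0\le u\le z}\,[H(u,s)+L(z-u)].$$

These functions are regular and increase to $H$ as $L\to\infty$. The value functions then increase in $L$. For an increasing sequence of continuous functions on a compact interval, the minima converge to the minimum of the limit, and every limit point of minimizers attains it. Together with monotone convergence, this shows that the limiting value functions solve the dynamic programming equations for $H$. The Borel rules $\limsup_LY_n^L$, with $L$ running through the integers, attain the minima. The policy they define has cost equal to the limit of the optimal costs for $H^L$, and no policy costs less. ∎

### D. Proof of Theorem 3

Take the transition matrix

$$\begin{pmatrix}0.4&0.4&0.2\\0.4&0.4&0.2\\0.1&0.1&0.8\end{pmatrix}.$$

It is FSD, and reversible with respect to $(\tfrac14,\tfrac14,\tfrac12)$. Let $y_{max}=4$. In both Markov systems, use the policy that leaves $z_n=1$ in state 2 and $z_n=0$ otherwise. It has $D=1/4$.

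In the i.i.d. systems, $z_{n-1}$ is independent of the state in slot $n$. Any policy with $D<\infty$ has $\liminf Ez_M/M=0$, so the boundary terms in the averages below vanish along a subsequence.

i) Let $\mu$ equal $1,9,10$ in the three states, with $w_n=1$ and $F(y)=y$. The Markov policy has

$$P=\tfrac14\cdot1+\tfrac14(0.4+3.6+2)+\tfrac12\cdot10=6.75 .$$

For the i.i.d. channel and any policy,

$$E\mu_ny_n=E\mu_n(1+z_{n-1}-z_n)\ge7.5+7.5\,Ez_{n-1}-10\,Ez_n .$$

Averaging gives $P\ge7.5-2.5D$, which equals $6.875$ at $D=1/4$.

ii) Let $w$ equal $0,2,3$ in the three states, with $\mu_n=1$ and $F(y)=(y-1)^+$. The Markov policy has $P=1+\tfrac14(0.6)=1.15$. For i.i.d. arrivals and any policy, convexity gives

$$F(y_n)\ge F(w_n)+\mathbf 1\{w_n>0\}(z_{n-1}-z_n).$$

So $EF(y_n)\ge1.25+0.75\,Ez_{n-1}-Ez_n$. Averaging gives $P\ge1.25-D/4$, which equals $1.1875$ at $D=1/4$. ∎
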